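# Tight sample sizes for Monte-Carlo optimization of two-stage allocation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage allocation problems in unreliable networks are commonly solved by optimizing over a random sample of failure configurations. For $n$ allocation variables in $[0,d]$ and a $K$-Lipschitz objective, the sample size given by Hauskrecht and Singliar grows like $n\epsilon^{-2}\log(dK/\epsilon)$. We determine, up to an absolute constant, the sample size this method needs on concave problems, including those with linear recourse. The $\epsilon^{-2}$ term involves neither $K$ nor $\log(1/\epsilon)$. The Lipschitz constant enters only through a term proportional to $n\epsilon^{-1}\log\log(dK/\epsilon)$, and this double logarithm is necessary. When the second stage is a network flow problem, we remove the dependence on $K$ altogether.

## 1 Introduction

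A planner who commits resources to an unreliable network must account for exponentially many patterns of component failures. Monte Carlo (MC) optimization, also called sample average approximation or empirical risk minimization, draws $N$ of these patterns and optimizes the average return over them. The resulting program grows with $N$, so it matters how small $N$ can be.

For allocations in $[0,d]^n$ and a $K$-Lipschitz expected return, the main theorem of Hauskrecht and Singliar [11, Theorem 3] gives the sample size

$$\frac{8q_d^2}{\epsilon^2}\left[n\log\frac{2dK}{\epsilon}+\log\frac2\delta\right]\tag{1}$$

for accuracy $\epsilon$ and confidence $1-\delta$. Here $q_d$ measures the range of the second-stage value. Related covering bounds appear in [12, 16].

Later work removes the logarithm at a price. If every scenario is $L$-Lipschitz, Cheng et al. [6] obtain $O(d^2L^2(n+\log(1/\delta))/\epsilon^2)$. This is optimal when only $L$ is known, but it is quadratic in $L$. Carmon, Livni and Yehudayoff [5] exploit convexity and separate the range from $L$, but on a box their bound also contains $nd^2L^2/\epsilon^2$. Liu and Tong [13] treat regularized or strongly convex problems under moment bounds on the gradients. The Lipschitz condition cannot simply be dropped: Feldman [8] showed that the method can fail at every sample size for bounded convex losses on a disc.

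We settle the dependence for concave problems on a box. Let $\sigma^2$ and $q$ bound the variance and the range of the second-stage value at a fixed allocation, and let $R$ bound its total range. The right sample size is of order

$$N^\star=\underbrace{\left(\frac{\sigma^2}{\epsilon^2}+\frac q\epsilon\right)\left(n+\log\frac2\delta\right)}_{N_0}+\frac{qn}{\epsilon}\left(\log\frac Rq+\log\log\frac{dK}{\epsilon}\right).\tag{2}$$

As in [11], only the expected return has to be Lipschitz, and the method is used without modification. For $\sigma=q=R=q_d$, the bound reads

$$O\left(\frac{q_d^2}{\epsilon^2}\Big(n+\log\frac2\delta\Big)+\frac{q_d\,n}{\epsilon}\log\log\frac{dK}{\epsilon}\right).$$

Compared with (1), the term containing $K$ saves a factor $q_d/\epsilon$, and its logarithm becomes a double logarithm. To our knowledge, neither the upper nor the lower bound of this form was known.

Section 2 sets up the problem. Section 3 proves that $O(N^\star)$ samples suffice (Theorem 2) and gives bounds free of $K$ under diminishing returns (Theorem 3). Section 4 applies the latter to transportation networks and proves that (2) is tight (Theorem 4).

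## 2 Two-stage stochastic optimization problem

Let $s$ be a random failure configuration with support $S\subseteq\{0,1\}^k$, where $0$ marks a failed component. Failures may be dependent. Put $B=[0,d]^n$, and let $X\subseteq B$ be the nonempty set of feasible allocations. Given a first-stage return $f_1$ and an optimal second-stage return $f_2$, we maximize

$$Q(x)=E\,F(x,s),\qquad F(x,s)=f_1(x)+f_2(x,s),$$

over $X$. We write $Q^*$ for the optimal value and $x^*$ for a maximizer.

The problem is *concave* if $X$ is closed and convex and the functions $f_1$ and $f_2(\cdot,s)$ are continuous and concave on $B$. The condition on $f_2$ holds whenever the second stage is a linear program that has a finite optimum on $B$ and a right-hand side affine in $x$.

**Problem scales.** We use positive numbers $\sigma\le q\le R$ and $K$ such that, for all $x,x'\in B$ and $s,s'\in S$,

$$\operatorname{Var}f_2(x,\cdot)\le\sigma^2,\qquad |f_2(x,s)-f_2(x,s')|\le q,$$

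$$|f_2(x,s)-f_2(x',s')|\le R,\qquad |Q(x)-Q(x')|\le K\|x-x'\|_\infty .$$

Moving $f_1$ into $f_2$ changes neither the method nor $\sigma,q,K$, and it gives a total range of at most $dK+2q$. In (2) we may therefore assume $R\le dK+2q$. The quantity $q_d$ of [11] can be read as either $q$ or $R$, and our results cover both readings.

**Why concavity is assumed.** Lipschitz continuity of $Q$ alone does not imply (1), or any bound independent of $k$. Take $n=d=1$ and

$$f_1(x)=x/2,\qquad f_2(x,s)=\sum_{j=1}^k(2s_j-1)\phi_j(x).$$

Here the $s_j$ are independent fair bits, and the $\phi_j$ are tent functions of height one with disjoint supports in $[0,1/2]$. Then $Q(x)=x/2$ and $q=R=2$. For fixed $N$ and large $k$, some component very likely works in all $N$ samples. In that case every empirical maximizer lies in $[0,1/2]$ and loses at least $1/4$. Some assumption on individual scenarios is thus needed, and the linear problems that motivate [11] supply concavity.

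**Objective.** Draw independent configurations $s^1,\dots,s^N$. Write $E_N$ for the sample average, and put $Q_N(x)=E_NF(x,\cdot)$. We call the sample *$\epsilon$-accurate* if, for all $x\in X$,

$$Q_N(x)\ge\sup_XQ_N-\epsilon/2\quad\Longrightarrow\quad Q(x)>Q^*-\epsilon .$$

We seek the smallest $N$ for which this holds with probability at least $1-\delta$. Throughout, $0<\epsilon\le q/3$ and $0<\delta<1$. Logarithms are natural, and $C,c$ denote positive absolute constants, which we do not optimize.

## 3 Monte-Carlo approximations

The noise at an allocation $x$ is the function

$$\xi_x(s)=F(x,s)-Q(x)=f_2(x,s)-Ef_2(x,\cdot).$$

Thus $Q_N(x)-Q(x)=E_N\xi_x$. Norms of functions on $S$ refer to the failure distribution, so $\|\xi_x\|_2\le\sigma$ and $\|\xi_x\|_\infty\le q$. We use Bernstein's inequality [3] in the following form: if $Eh=0$, then with probability at least $1-2e^{-t}$,

$$|E_Nh|\le\|h\|_2\sqrt{2t/N}+\|h\|_\infty\,t/N.\tag{3}$$

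### 3.1 Monte Carlo evaluation

A union bound evaluates $e^H$ allocations at a cost of order $\sigma^2H/\epsilon^2$ samples. If their noise functions lie near a low-dimensional linear space, this cost drops to $qH/\epsilon$.

**Theorem 1** *Let $Z\subseteq B$ and $H\ge0$. Suppose that:*

- *(a) there is a linear space $V$ of functions on $S$, of dimension at most $n+2$, such that each $z\in Z$ has some $v_z\in V$ with $\|\xi_z-v_z\|_1\le4\epsilon$;*
- *(b) for each integer $j\ge1$, the set $Z$ can be partitioned into at most $e^H4^{jn}$ cells, within each of which $\|\xi_z-\xi_{z'}\|_\infty\le2q4^{-j}$.*

*If $N\ge C(N_0+qH/\epsilon)$, then with probability at least $1-\delta$ we have $|E_N\xi_z|\le\epsilon/8$ for all $z\in Z$.*

**Proof.** We use chaining, arranged so that $H$ is charged only after the variance has fallen to order $q\epsilon$.

For integers $j$ put $r_j=2^{-j}\sqrt{q\epsilon}$. Let $J\ge0$ be the least integer with $r_{-J}\ge\sigma$, so that $r_{-J}^2\le4\sigma^2+q\epsilon$. For $j\ge-J$ define the norm

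$$\|g\|_{(j)}=\min_{g=u+w}\left(\frac{\|u\|_2}{r_j}+\frac{\|w\|_1}{\epsilon}\right).$$

By (a), $\|v_z\|_{(j)}\le2^{j+J}+4\le5\cdot2^{j+J}$. By the usual volume comparison, a ball of radius $a$ in a $D$-dimensional normed space can be covered by at most $(1+2a)^D$ unit balls. Hence $Z$ splits into at most $(11\cdot2^{j+J})^{n+2}$ cells within which $\|v_z-v_{z'}\|_{(j)}\le2$. For $j\ge1$, intersect these cells with those of (b). Call the resulting partition $\mathcal P_j$.

Let $g=\xi_z-\xi_{z'}$ for two points in one cell of $\mathcal P_j$. Then

$$\|g\|_{(j)}\le10,\qquad\|g\|_\infty\le2q4^{-j}=2r_j^2/\epsilon,$$

where the second bound is automatic for $j\le0$. An optimal decomposition $g=u+w$ gives

$$\|g\|_2^2=E(gu)+E(gw)\le10r_j\|g\|_2+20r_j^2,$$

and so $\|g\|_2\le12r_j$.

Fix a representative of each cell, and let $z_j$ represent the cell of $z$ in $\mathcal P_j$. Put $h_{-J}=\xi_{z_{-J}}$, and $h_j=\xi_{z_j}-\xi_{z_{j-1}}$ for $j>-J$. Then $\xi_z=\sum_{j\ge-J}h_j$ with uniform convergence, and

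$$Eh_j=0,\qquad\|h_j\|_2\le36r_j,\qquad\|h_j\|_\infty\le10r_j^2/\epsilon .$$

As $z$ varies, the logarithm of the number of possible $h_j$ is $O(n(j+J+1)+H\mathbf 1_{j\ge1})$. Apply (3) to each of them with

$$t_j=C_1\left[\Big(n+\log\frac2\delta\Big)(j+J+1)+H\mathbf 1_{j\ge1}\right].$$

For a large absolute constant $C_1$, the failure probability at level $j$ is at most $\delta2^{-(j+J+1)}$. So with probability at least $1-\delta$, all $z\in Z$ satisfy

$$|E_N\xi_z|\le\epsilon\sum_{j\ge-J}(51\rho_j+10\rho_j^2),\qquad\rho_j=\frac{r_j\sqrt{t_j}}{\epsilon\sqrt N}.$$

Since $r_j$ decreases geometrically,

$$\sum_{j\ge -J}\rho_j=O\left(\frac{r_{-J}\sqrt{n+\log(2/\delta)}+\sqrt{q\epsilon H}}{\epsilon\sqrt N}\right).$$

For large $C$ this is at most $1/500$, and then $|E_N\xi_z|\le61\epsilon/500<\epsilon/8$. ∎

### 3.2 Monte Carlo optimization

For a concave problem, it is enough to control the near-optimal set

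$$Y=\{y\in X:\ Q(y)\ge Q^*-\epsilon\}.$$

**Lemma 1** *In a concave problem, the sample is $\epsilon$-accurate whenever $E_N\xi_{x^*}\ge-\epsilon/8$ and $E_N\xi_y\le\epsilon/4$ for all $y\in Y$.*

**Proof.** Let $x\in X$ have $Q(x)\le Q^*-\epsilon$. By continuity, some $y=(1-t)x^*+tx$ with $0<t\le1$ has $Q(y)=Q^*-\epsilon$. The hypotheses give $Q_N(x^*)-Q_N(y)\ge5\epsilon/8$. Concavity of $Q_N$ then gives $Q_N(x^*)-Q_N(x)\ge5\epsilon/(8t)>\epsilon/2$. ∎

On $Y$, the scenarios are almost affine on average. This observation underlies the Bregman divergence argument of Carmon et al. [5]. We need a version that does not involve the size of any gradient.

**Lemma 2** *In a concave problem, there is a linear space $V_0$ of dimension at most $n+1$ such that every $\xi_y$ with $y\in Y$ is within $L_1$ distance $3\epsilon$ of $V_0$.*

**Proof.** On $X$, the function $F(\cdot,s)$ is the infimum of its affine majorants. By compactness, finitely many of them have a minimum that is at most $F(\cdot,s)+\epsilon/2$. Let $\mathcal A_s$ be their convex hull. The minimax theorem for bi-affine functions on compact convex sets gives

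$$\min_{(a_s)\in\prod_s\mathcal A_s}\ \max_{x\in X}Ea_s(x)=\max_{x\in X}E\min_{a\in\mathcal A_s}a(x)\le Q^*+\epsilon/2 .$$

Fix a minimizing family $(a_s)$. For $y\in Y$, the difference $a_s(y)-F(y,s)$ is nonnegative and has mean at most $3\epsilon/2$. Centering at most doubles an $L_1$ norm, so $\xi_y$ is within $3\epsilon$ of the function $s\mapsto a_s(y)-Ea_s(y)$. These functions depend affinely on $y$, so they span at most $n+1$ dimensions. ∎

**Sample complexity analysis.** We now combine Theorem 1 with a grid that becomes finer near the faces of the box. The grid is uniform in the coordinate $\log(t/(d-t))$, which is the classical Hilbert-metric coordinate on an interval (see [2]).

**Theorem 2** *Consider a concave problem, and let $\epsilon\le\min\{q,dK\}/3$. If $N\ge CN^\star$, with $N^\star$ as in (2), then the sample is $\epsilon$-accurate with probability at least $1-\delta$.*

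**Proof.** *Moving away from the faces.* Let $o$ be the center of $B$, and put $\eta=\epsilon/(32dK)\le1/96$. For $y\in Y$ define

$$y'=(1-2\eta)y+2\eta o\in[\eta d,(1-\eta)d]^n,$$

$$\Delta(s)=F(y',s)-(1-2\eta)F(y,s)-2\eta F(o,s).$$

Concavity gives $\Delta\ge0$. The Lipschitz condition on $Q$ gives

$$E\Delta=Q(y')-Q(y)+2\eta\,(Q(y)-Q(o))\le2\eta dK=\epsilon/16 .$$

Centering the definition of $\Delta$ yields

$$\xi_{y'}=(1-2\eta)\xi_y+2\eta\xi_o+(\Delta-E\Delta).\tag{4}$$

Let $Z=\{y':y\in Y\}\cup\{x^*,o\}$ and $V=V_0+\operatorname{span}\{\xi_o\}$. By (4) and Lemma 2, every $\xi_z$ with $z\in Z$ is within $L_1$ distance $3\epsilon+\epsilon/8$ of $V$. So condition (a) of Theorem 1 holds.

*The grid.* Put $\lambda(t)=\log(t/(d-t))$. Suppose interior points $x,\tilde x$ of $B$ satisfy $|\lambda(x_i)-\lambda(\tilde x_i)|\le\gamma$ for all $i$, where $\gamma>0$. Both $\log t$ and $-\log(d-t)$ are increasing, so

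$$\tilde x_i\ge e^{-\gamma}x_i,\qquad d-\tilde x_i\ge e^{-\gamma}(d-x_i).$$

These inequalities say that $\tilde x=e^{-\gamma}x+(1-e^{-\gamma})w$ for some $w\in B$. By concavity, $f_2(\tilde x,s)\ge f_2(x,s)-\gamma R$. The same holds with the two points exchanged, and therefore $\|\xi_x-\xi_{\tilde x}\|_\infty\le2\gamma R$.

The image of $[\eta d,(1-\eta)d]$ under $\lambda$ has length at most $2\log(1/\eta)$. For $\gamma=4^{-j}q/R$, it splits into at most $3\log(1/\eta)/\gamma$ intervals of length at most $\gamma$. Take products of these intervals, and give $x^*$ and $o$ cells of their own. This verifies condition (b) with

$$H=n\log\left(\frac{4R}{q}\log\frac1\eta\right)\le n\left(\log20+\log\frac Rq+\log\log\frac{dK}\epsilon\right).$$

*Conclusion.* By Theorem 1, with probability at least $1-\delta$ we have $|E_N\xi_z|\le\epsilon/8$ on $Z$, and in particular at $x^*$. From (4) and $\Delta\ge0$,

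$$(1-2\eta)E_N\xi_y\le\frac\epsilon8+\frac\epsilon{384}+\frac\epsilon{16}\qquad(y\in Y).$$

Hence $E_N\xi_y\le\epsilon/4$, and Lemma 1 applies. ∎

We may take $R/q\le dK/q+2\le dK/\epsilon$. Thus $N^\star$ is never more than a constant multiple of (1), even with the smaller reading $q_d=q$.

### 3.3 Improvements under diminishing returns

A function on $B$ is *submodular* if the gain from raising one coordinate does not grow when the other coordinates are raised. We say that $f_2$ has *diminishing returns* if, after replacing $x_i$ by $d-x_i$ for a fixed set of indices, every $f_2(\cdot,s)$ is continuous, submodular, and concave in each coordinate. For such functions the grid can be adapted to the problem, one coordinate at a time. The construction is similar in spirit to the decomposition of submodular set functions in [10].

**Lemma 3** *Let $f_2$ have diminishing returns. For every distribution on $S$ and every $\alpha>0$, the box $B$ can be covered by at most $(e(1+2R/\alpha))^{2n}$ boxes $A$ that satisfy*

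$$E\Big[\max_Af_2(\cdot,s)-\min_Af_2(\cdot,s)\Big]\le\alpha .$$

**Proof.** Make the coordinate reversals, write $f_s=f_2(\cdot,s)$, and put $\beta=\alpha/(2n)$. We choose intervals $[z_i,\bar z_i]$ for $i=1,\dots,n$ in turn. Given $z_1,\dots,z_{i-1}$, define

$$\phi_{s,i}(t)=f_s(z_1,\dots,z_{i-1},t,0,\dots,0),\qquad U_{s,i}(t)=\max_{0\le u\le t}\phi_{s,i}(u)-\phi_{s,i}(0).$$

The function $U_{s,i}$ is continuous and nondecreasing, and it vanishes at $0$. A concave function rises to its maximum and then falls, so

$$\phi_{s,i}(t')-\phi_{s,i}(t)\le U_{s,i}(t')-U_{s,i}(t)\qquad(t\le t').\tag{5}$$

Cut $[0,d]$ at the first points where $EU_{s,i}$ reaches $0,\beta,2\beta,\dots$. Let $[z_i,\bar z_i]$ be any one of the resulting closed intervals. Then $EU_{s,i}(z_i)=l_i\beta$ for an integer $l_i\ge0$, and $EU_{s,i}$ grows by at most $\beta$ across the interval. The boxes $[z,\bar z]$ obtained from all sequences of choices cover $B$, and each is determined by $(l_1,\dots,l_n)$.

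To count these boxes, fix one of them and a configuration $s$. Let $u_i\le z_i$ attain the maximum defining $U_{s,i}(z_i)$. Submodularity gives

$$U_{s,i}(z_i)\le f_s(u_1,\dots,u_i,0,\dots,0)-f_s(u_1,\dots,u_{i-1},0,\dots,0).$$

The right sides sum to $f_s(u)-f_s(0)\le R$. Taking expectations gives $\sum_il_i\le R/\beta$. The number of boxes is therefore at most

$$\binom{\lfloor R/\beta\rfloor+n}{n}\le(e(1+2R/\alpha))^n .$$

Now let $x\le x'$ lie in one box, and pass from $x$ to $x'$ one coordinate at a time. When coordinate $i$ moves, the other coordinates are at least as large as those used to define $\phi_{s,i}$. Submodularity and (5) give

$$f_s(x')-f_s(x)\le D_s:=\sum_i\big[U_{s,i}(\bar z_i)-U_{s,i}(z_i)\big],\qquad ED_s\le\alpha/2 .$$

The function $x\mapsto f_s(d\mathbf 1-x)$ is also submodular and concave in each coordinate. Applying the same construction to it and reflecting back gives a second cover, with the same bound on its size. In each of its boxes, $x\le x'$ implies $f_s(x)-f_s(x')\le D'_s$, where $ED'_s\le\alpha/2$.

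Intersect the two covers. If $a$ is the lowest corner of a nonempty intersection, then $f_s(x)-f_s(a)\in[-D'_s,D_s]$ throughout that intersection. ∎

**Theorem 3** *Let $f_2$ have diminishing returns. No Lipschitz condition is assumed. The sample is $\epsilon$-accurate with probability at least $1-\delta$ in each of the following cases:*

- *$f_1$ and $X\subseteq B$ are arbitrary, $Q^*$ is finite, and $N\ge C\dfrac{R^2}{\epsilon^2}\Big(n+\log\dfrac2\delta\Big)$;*
- *the problem is concave and $N\ge C\Big(N_0+\dfrac{qn}{\epsilon}\log\dfrac R\epsilon\Big)$.*

**Proof.** For the first case, shift $f_2$ so that it takes values in $[0,R]$. Apply Lemma 3 with $\alpha=u^2R$, where $0<u\le1$. Under any distribution on $S$, the class $\{f_2(x,\cdot):x\in B\}$ then has an $L_2$ cover of radius $uR$ and size at most $M(u)=(e(1+2/u^2))^{2n}$. The uniform entropy inequality [19, Theorem 2.14.1] gives

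$$E\sup_B|Q_N-Q|=O\left(\frac R{\sqrt N}\int_0^1\sqrt{1+\log M(u)}\,du\right)=O\big(R\sqrt{n/N}\big).$$

By the bounded differences inequality [3], the supremum exceeds its mean by more than $R\sqrt{\log(1/\delta)/(2N)}$ with probability at most $\delta$. Outside that event $\sup_B|Q_N-Q|\le\epsilon/8$, which implies $\epsilon$-accuracy.

For the second case, take $\alpha=\epsilon/32$ in Lemma 3. This gives $M$ boxes with $\log M=O(n\log(R/\epsilon))$. Let $Z$ consist of $x^*$ and one point from each nonempty set $A\cap Y$. Lemma 2 gives condition (a), and singleton cells give (b) with $H=\log(M+1)$. So $|E_N\xi_z|\le\epsilon/8$ on $Z$ with probability at least $1-\delta/2$.

For each box put $\omega_A(s)=\max_{x,x'\in A}(\xi_x(s)-\xi_{x'}(s))$. Then $0\le\omega_A\le2q$ and $E\omega_A\le2\alpha=\epsilon/16$, so $\operatorname{Var}\omega_A\le q\epsilon/8$. By (3) and a union bound, $E_N\omega_A\le\epsilon/8$ for all $A$ with probability at least $1-\delta/2$. On both events $E_N\xi_y\le\epsilon/4$ for all $y\in Y$, and Lemma 1 applies. ∎

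## 4 Evaluation

We assess the bounds analytically, first on the transportation model of [11] and then on worst-case instances.

### 4.1 Example

In the first stage, we contract amounts $x_j$ with producers $j$ and amounts $x_i$ with consumers $i$. After the failures, each arc $(u,v)$ has a finite capacity $c_{uv}(s)\ge0$ and a unit cost $w_{uv}$. We choose a flow $g$ that respects the capacities, injects $y_j\in[0,x_j]$ at each producer, removes $y_i\in[0,x_i]$ at each consumer, and is otherwise conserved. With return prices $r_j$ and $r_i$,

$$f_2(x,s)=\max_{g,y}\Big[\sum_jr_j(x_j-y_j)-\sum_ir_i(x_i-y_i)-\sum_{(u,v)}w_{uv}g_{uv}\Big].$$

Node capacities can be modeled by splitting nodes, and unequal contract limits by rescaling coordinates.

This function has diminishing returns. The fact is classical [9, 17], and we include the short argument. Linear programming duality gives $f_2(x,s)=\sum_jr_jx_j-\sum_ir_ix_i+\min_\pi G(x,\pi)$, where $\pi$ ranges over node potentials and

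$$G(x,\pi)=\sum_jx_j(\pi_j-r_j)^++\sum_ix_i(r_i-\pi_i)^++\sum_{(u,v)}c_{uv}(s)(\pi_v-\pi_u-w_{uv})^+ .$$

After the producer coordinates are reversed, every term of $G$ is submodular in $(x,\pi)$. If $\pi$ and $\pi'$ are optimal for $x$ and $x'$, then

$$G(x\vee x',\pi\vee\pi')+G(x\wedge x',\pi\wedge\pi')\le G(x,\pi)+G(x',\pi').$$

Thus $\min_\pi G$, and hence $f_2$, is submodular. As the value of a linear program, $f_2$ is also continuous and concave.

By Theorem 3, $O(R^2(n+\log(2/\delta))/\epsilon^2)$ samples suffice for every such network. Its size, capacities and prices matter only through $R$. This remains true with integer contracts and fixed first-stage charges. Epstein and Ma [7] give a related uniform bound for matching recourse, based on Lipschitz continuity.

### 4.2 Worst-case instances

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\delta\le1/10$, $\sigma\le q\le R\le dK+2q$, and $\epsilon\le c\min\{\sigma^2/q,\,dK\}$. For every $1\le N\le cN^\star$ there is a concave problem on $X=B$, obeying the bounds $\sigma,q,R,K$, such that:*

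- *$f_1$ is linear and the second stage is a linear program;*
- *with probability greater than $\delta$, every maximizer $x$ of $Q_N$ has $Q(x)\le Q^*-\epsilon$.*

The first part of the proof is a standard testing argument, as in [1, 6]. The second uses the idea of penalties that the sample never sees [8, 15]. The double logarithm arises from placing those penalties along a hyperbola near a corner of the box. The last part records the sample in a spare coordinate, in the spirit of [4, 14].

**Proof.** Rescale so that $d=1$. Since $q/\epsilon\le\sigma^2/\epsilon^2$, the number $N^\star$ is within a constant factor of the largest of

$$\frac{\sigma^2n}{\epsilon^2},\qquad\frac{\sigma^2}{\epsilon^2}\log\frac1\delta,\qquad\frac{qn}\epsilon\log\frac Rq,\qquad\frac{qn}\epsilon\log\log\frac K\epsilon .$$

It suffices to treat each term separately. The third needs treatment only when $R\ge256q$, since otherwise it is at most a constant multiple of the first.

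*The first two terms.* Let $m\in\{1,n\}$. Choose $p\in[\sigma^2/(5q^2),\sigma^2/(4q^2)]$ such that $Np/m$ is not an integer, and put $\theta=10\epsilon/(pq)$. For small $c$ we have $\theta\le1/2$. Given signs $\nu\in\{\pm1\}^m$, let link $j$ be the only working link with probability $(1+\theta\nu_j)p/m$. With the remaining probability, all $m$ links fail. Set

$$f_1(x)=-\frac{pq}m\sum_{j\le m}x_j,\qquad f_2(x,s)=q\sum_{j\le m}s_jx_j,\qquad\text{so that}\quad Q(x)=\frac{10\epsilon}m\sum_{j\le m}\nu_jx_j .$$

The total range is $q$, the variance is at most $3pq^2/2\le\sigma^2$, and the Lipschitz constant is $10\epsilon\le K$. Because $Np/m$ is not an integer, all maximizers of $Q_N$ agree on each $x_j$ with $j\le m$ and set it to $0$ or $1$. Each wrong choice costs $10\epsilon/m$.

Flipping one sign changes two probabilities by $2\theta p/m$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence per sample is at most

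$$\Big(\frac{2\theta p}m\Big)^2\Big(\frac{2m}p+2\Big)\le\frac{10\theta^2p}m\le\frac{5000\epsilon^2}{m\sigma^2}.$$

The Bretagnolle–Huber inequality [18] states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. So for uniformly random $\nu$, each coordinate is wrong with probability at least

$$\tfrac14\exp\big(-5000N\epsilon^2/(m\sigma^2)\big).$$

If $m=1$ and $N\le\sigma^2\log(1/\delta)/(15000\epsilon^2)$, this is at least $\delta^{1/3}/4>\delta$. If $m=n$ and $N\le\sigma^2n/(25000\epsilon^2)$, it exceeds $1/5$. In the latter case, at least a tenth of the coordinates are wrong with probability at least $1/9>\delta$. In both cases some fixed $\nu$ gives the required instance.

*The last two terms.* Let $m=\lfloor(n-1)/2\rfloor\ge n/4$, and form blocks $x^{(i)}=(x_{2i-1},x_{2i})$ for $i\le m$. The coordinate $x_n$ is unused for now. We will choose points $b_0,\dots,b_T\in[0,1]^2$ and affine functions $a_1,\dots,a_T$ with

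$$a_t(b_t)=1,\qquad a_t(b_{t'})\le0\quad(t'\ne t).\tag{6}$$

Components fail independently. A master component $s_0$ fails with probability $p=60\epsilon/q$. For $i\le m$ and $1\le t\le T$, the component $s_{it}$ fails with probability $1/(2m)$. Call $(i,t)$ *exposed* if $I_{it}=(1-s_0)(1-s_{it})$ equals $1$. Let $f_1=0$ and $f_2=-\ell$, where

$$\ell(x,s)=\frac q6\max\Big\{0,\ \max_{i,t}\big[a_t(x^{(i)})-3(1-I_{it})\big]\Big\}.$$

At fixed $x$, the loss $\ell$ varies by at most $q/2$. It takes a single value whenever the master works. Its variance is therefore at most $p(q/2)^2=15q\epsilon\le\sigma^2/2$.

We use two choices of points.

- **Hyperbola.** Let $T=\lfloor\log_4(K/(40\epsilon))\rfloor$, $b_t=(4^{-t},4^{t-T})$ and $a_t(u,v)=3-4^tu-4^{T-t}v$. Then $a_t(b_{t'})=3-4^{t-t'}-4^{t'-t}$, which gives (6). Since $a_t\le3$ on the square, $0\le\ell\le q/2$, and $\ell$ vanishes when the master works. So $Q$ has Lipschitz constant at most $p\cdot(q/6)\cdot2\cdot4^T\le K/2$. For small $c$, we have $\log T\ge\frac12\log\log(K/\epsilon)$.
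- **Parabola**, for $R\ge256q$. Let $T=\lfloor\sqrt{R/(4q)}\rfloor$, $b_t=(t/T,t^2/T^2)$ and $a_t(u,v)=1-2t^2+4tTu-2T^2v$. Then $a_t(b_{t'})=1-2(t-t')^2$, which gives (6). Both the range and the Lipschitz constant of $\ell$ are at most $qT^2\le R/4\le K/2$, where we used $K\ge R-2q\ge R/2$. Also $\log T\ge\frac14\log(R/q)$.

It remains to show that the method fails whenever

$$N\le\frac{m\log T}{4p}=\frac{qm\log T}{240\epsilon}.$$

By Markov's inequality, with probability at least $3/4$ the master fails in $N'\le m\log T$ of the samples. Condition on any such sequence of master outcomes. Each pair $(i,t)$ is then, independently, never exposed in the sample with probability

$$(1-1/(2m))^{N'}\ge e^{-N'/m}\ge1/T .$$

Each block therefore contains a never-exposed pair with probability at least $1-1/e>1/2$, independently of the other blocks. Overall, with probability at least $3/8$, at least $m/2$ blocks contain one.

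Let $t_i$ be the least never-exposed index in block $i$, or $0$ if there is none. Put $\hat x^{(i)}=b_{t_i}$. By (6), $\hat x$ has zero loss on every sampled configuration, so it maximizes $Q_N$. Placing all blocks at $b_0$ shows that $Q^*=0$. A fresh configuration costs $q/6$ at $\hat x$ if it exposes some pair $(i,t_i)$ with $t_i\ge1$. On the event above,

$$Q^*-Q(\hat x)\ge\frac{qp}6\Big[1-\Big(1-\frac1{2m}\Big)^{m/2}\Big]\ge10\epsilon\,(1-e^{-1/4})>2\epsilon .$$

*Making the maximizer unique.* List the exposure indicators as $I_1,\dots,I_{mT}$, and put $\tau(s)=\sum_jI_j(N+1)^{-j}\in[0,1]$. Let $\bar\tau=E_N\tau$. The digits of $N\bar\tau$ in base $N+1$ are the exposure counts, so $\bar\tau$ determines the blocks of $\hat x$.

Let $W$ be the finite set of possible values of $\bar\tau$. For $w\in W$, let $\hat x(w)$ have the corresponding blocks, last coordinate $w$, and any remaining coordinate $0$. With $\kappa=\min\{(w-w')^2:w\ne w'\in W\}$, define

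$$\psi(x,s)=\max_{w\in W}\big[2wx_n-w^2+\kappa\|x-\hat x(w)\|_\infty\big]-2\tau(s)x_n .$$

Taking $w=\bar\tau$ gives $E_N\psi(x,\cdot)\ge-\bar\tau^2+\kappa\|x-\hat x(\bar\tau)\|_\infty$. At $x=\hat x(\bar\tau)$, the sample average equals

$$\max_{w\in W}\big[-\bar\tau^2-(w-\bar\tau)^2+\kappa\|\hat x(\bar\tau)-\hat x(w)\|_\infty\big]=-\bar\tau^2 .$$

So $\hat x(\bar\tau)$ is the unique minimizer of $E_N\psi$, and it also minimizes $E_N\ell$. If we replace $f_2$ by $-\ell-\gamma\psi$ with $\gamma>0$, it becomes the unique maximizer of $Q_N$.

The bounds $\sigma,q,R,K$ all held with slack. For small $\gamma$ they still hold, and the gap $Q^*-Q(\hat x)$ remains above $\epsilon$. Finally, $\ell+\gamma\psi$ is a maximum of finitely many affine functions of $x$, so $f_2$ is the value of a linear program. ∎

The instances for the first two terms are linear and therefore have diminishing returns. Taking $\sigma=q=R$ shows that the first bound of Theorem 3 is also tight.

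## 5 Conclusions

For concave two-stage problems on a box, $O(N^\star)$ samples suffice for MC optimization. This is optimal up to an absolute constant for $n\ge3$, $\delta\le1/10$ and $\epsilon\le c\min\{\sigma^2/q,dK\}$. The variance governs the $\epsilon^{-2}$ term. The total range and the Lipschitz constant affect only an $\epsilon^{-1}$ term, through a logarithm and a double logarithm respectively. For network flow recourse, no Lipschitz constant is needed.

The gain is in the order of the sample size. Our constants are large, and finding numerically useful ones remains open. The lower bounds involving $R$ and $K$ concern the MC method itself, and other procedures need not pay them. We also do not know whether the term $(qn/\epsilon)\log(R/\epsilon)$ in Theorem 3 can be made independent of $R$ for network flows.

## References

[1] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory*, 2012.

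[2] A. Bernig. Hilbert geometry of polytopes. arXiv:0812.1080.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[5] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

[6] H. Cheng, Y. Zheng, M. Molinaro, A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

[7] B. Epstein, W. Ma. Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598, 2024.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[9] D. Gale, T. Politof. Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 1981.

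[10] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. *STOC*, 2011.

[11] M. Hauskrecht, T. Singliar. Monte-Carlo optimizations for resource allocation problems in stochastic network systems. *UAI*, 2003; posted on arXiv in 2012.

[12] A. Kleywegt, A. Shapiro, T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.*, 2002.

[13] H. Liu, J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[14] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[16] A. Shapiro, A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

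[17] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
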